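\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwPromise}{Promise}
\SetKwInput{KwOutput}{Output}
\SetArgSty{textup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Agnostic Tomography of Stabilizer Product States\\ by Random Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grewal, Iyer, Kretschmer, and Liang showed that if an $n$-qubit state $\rho$ has fidelity at least $\tau$ with some stabilizer product state, then a stabilizer product state whose fidelity is within $\eps$ of the best possible can be learned in time $n^{O(\log(2/\tau))}/\eps^2$.

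We give a short, elementary proof of this theorem. Measure $O(\log n)$ copies of $\rho$ in the all-$X$, all-$Y$, and all-$Z$ bases, and guess a uniformly random stabilizer product state consistent with the outcomes. By the Cauchy--Schwarz inequality, the guess is optimal with probability at least $\tau^{O(\log n)}/e$. It then suffices to repeat and keep the best guess.
\end{abstract}

\section{Introduction}

A qubit in a Pauli eigenstate is easy to identify. Measure a few copies along each of the three axes: one axis gives the same answer every time, and the other two give coin flips. Doing this on all qubits at once identifies a tensor product of $n$ such states from $O(\log n)$ copies.

This procedure looks fragile. If the unknown state merely has fidelity $0.1$ with such a product, then it may be highly entangled, and its single-qubit statistics may point the wrong way. Existing algorithms for this regime therefore use Bell difference sampling~\cite{GIKL}, recursive post-selection~\cite{CGYZ}, or an adaptive search through the qubits~\cite{BBK}. We show that the naive procedure already works, provided that we break its ties at random and run it many times.

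\subsection{Agnostic Tomography}

The learning model is due to Grewal, Iyer, Kretschmer, and Liang~\cite{GIKL}. Throughout, $\rho$ is an arbitrary unknown mixed state on $n$ qubits, and $F(\phi)\coloneqq\braket{\phi|\rho|\phi}$ is its fidelity with a pure state $\ket{\phi}$.

\begin{definition}[Proper agnostic tomography]
An algorithm performs \emph{proper agnostic tomography} of a finite class $\calC$ of pure states if, from copies of $\rho$ and a parameter $0<\eps<1$, it finds with constant probability a description of some $\ket{\phi}\in\calC$ satisfying $F(\phi)\ge\max_{\ket{\varphi}\in\calC}F(\varphi)-\eps$.
\end{definition}

\subsection{Our Result}

The class of \emph{stabilizer product states} is
\[
\SP\coloneqq\calK^{\otimes n},\qquad\text{where }\calK\coloneqq\{\ket{0},\ket{1},\ket{+},\ket{-},\ket{i},\ket{-i}\}.
\]
We give a new proof of the main theorem of~\cite{GIKL}.

\begin{theorem}\label{thm:main}
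Let $0<\eps<1$ and $0<\tau\le 1$, and suppose that $\max_{\ket{\varphi}\in\SP}F(\varphi)\ge\tau$. There is an algorithm that takes $\eps$, $\tau$, and copies of $\rho$, runs in time $n^{O(\log(2/\tau))}/\eps^2$, and with probability at least $9/10$ returns a state $\ket{\phi}\in\SP$ with
\[
F(\phi)\ge\max_{\ket{\varphi}\in\SP}F(\varphi)-\eps.
\]
\end{theorem}

As in~\cite{GIKL}, the algorithm is given $\tau$. When no such bound is available one may set $\tau=\eps$, since every answer is correct if the optimum is below $\eps$. Our algorithm makes only single-qubit Pauli measurements, and these can be scheduled in two nonadaptive batches.

\subsection{Main Ideas}

Measure $k\approx\log_2 n$ copies of $\rho$ in each of the all-$X$, all-$Y$, and all-$Z$ bases. Call a state of $\calK$ \emph{unanimous} at qubit $j$ if all $k$ measurements along its axis returned it. For example, if $k=3$ and the outcomes at qubit $j$ are
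\[
X:\ (+,-,+),\qquad Y:\ (i,i,i),\qquad Z:\ (0,0,0),
\]
then $\ket{i}$ and $\ket{0}$ are unanimous. We form a guess by choosing a random unanimous state at every qubit.

If $\rho$ equals some $\ket{\phi}\in\SP$, then ties are rare and we guess $\ket{\phi}$ with constant probability. If $\rho$ is a mixture that contains $\ket{\phi}$ with weight $\tau$, then with probability $\tau^{3k}=n^{-O(\log(1/\tau))}$ all of our copies are $\ket{\phi}$, and we are back in the first case.

The difficulty is that a state of fidelity $\tau$ need not be such a mixture. Consider $\rho=\ket{0^n}\!\bra{0^n}$ and $\ket{\phi}=\ket{+}\ket{0^{n-1}}$, which have fidelity $1/2$. Here $\ket{0}$ is always unanimous at the first qubit, so $\ket{\phi}$ can only be guessed by winning a tie. In general, there could be ties on many qubits, and we would have to win all of them.

What does survive is that the outcome distributions $p$ of $\rho$ and $q$ of $\ket{\phi}$ overlap, in the sense that $(\sum\sqrt{pq})^2\ge\tau^{3k}$. Under $q$, the expected number of ways to break the ties is a constant. Cauchy--Schwarz combines these two facts into the bound $\Omega(\tau^{3k})$ that we had for mixtures. This is Lemma~\ref{lem:guess}, and the rest of the proof is a union bound.

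\subsection{Related Work}

The original proof~\cite{GIKL} bounds the mass that Bell difference sampling puts on the stabilizer group of the optimal state. An entropy argument then shows that $O(\log n)$ samples from this group reveal the axes of most qubits. The algorithm locates those samples by enumerating cliques, and fills in the other axes by exhaustive search. We keep from that paper the idea that logarithmically many lucky samples should determine the answer.

The simplest earlier proofs that we know of were given for the more general class of discrete product states. Chen, Gong, Ye, and Zhang~\cite[Theorem 8.1]{CGYZ} fit each single-qubit marginal, and otherwise guess a projector on which to post-select so as to raise the fidelity. Their analysis follows the post-selected state through $O(\log(1/\tau))$ levels of recursion. Bakshi et al.~\cite[Theorem A.1]{BBK} maintain a list of high-fidelity prefixes, extending and pruning it in $n$ adaptive rounds. Their runtime rests on a separate bound on the number of high-fidelity states. These proofs, like ours, estimate the fidelities of candidates in order to choose among them. The simplification lies in producing the candidates, which we do with one fixed measurement and no recursion, invariant, or counting lemma. We note that~\cite{CGYZ} also gives a more elaborate algorithm for $\SP$ with the better runtime $n^2(1/\tau)^{O(\log(1/\tau))}/\eps^2$, which we do not match.

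Our ingredients are individually familiar. Fitting a small sample in the hope that it is clean, and then validating the fit, is the random sample consensus method of Fischler and Bolles~\cite{FB}. Arulandu, Diakonikolas, Kane, and Li~\cite{ADKL} measure in the same three bases, and apply robust mean estimation to get a semi-agnostic guarantee for states close to a product state. Bao, Helsen, and Nguyen~\cite[Claim 2.1]{BHN} use a power of the fidelity as a lower bound on the acceptance probability of a multi-copy product test. To our knowledge, Lemma~\ref{lem:guess} is new.

\section{Preliminaries}

Logarithms without a subscript are natural.

\subsection{Probability}

Hoeffding's inequality~\cite{Hoe} states that the average of $m$ independent, identically distributed $\{0,1\}$-valued random variables differs from its mean by more than $\eps/2$ with probability at most $2e^{-m\eps^2/2}$.

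We also use the standard fact that measurement cannot decrease fidelity (see~\cite{FC}). The case we need is just the triangle inequality.

\begin{lemma}\label{lem:overlap}
Let $p$ and $q$ be the outcome distributions when a mixed state $\sigma$ and a pure state $\ket{\Phi}$, respectively, are measured in an orthonormal basis $\{\ket{\omega}\}$. Then
\[
\braket{\Phi|\sigma|\Phi}\le\Bigl(\sum_\omega\sqrt{q(\omega)p(\omega)}\Bigr)^2.
\]
\end{lemma}

\begin{proof}
Expanding $\ket{\Phi}$ in the basis gives
\[
\sqrt{\braket{\Phi|\sigma|\Phi}}
=\bigl\|\sqrt{\sigma}\ket{\Phi}\bigr\|
\le\sum_\omega\abs{\braket{\omega|\Phi}}\cdot\bigl\|\sqrt{\sigma}\ket{\omega}\bigr\|
=\sum_\omega\sqrt{q(\omega)p(\omega)}.\qedhere
\]
\end{proof}

\subsection{Stabilizers}

The set $\calK$ is the union of the eigenbases $\{\ket{+},\ket{-}\}$, $\{\ket{i},\ket{-i}\}$, and $\{\ket{0},\ket{1}\}$ of the Pauli operators $X$, $Y$, and $Z$. Measuring a state from one of these bases in either of the other two gives a uniformly random outcome.

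To \emph{test} a state $\ket{\phi}=\ket{\phi_1}\otimes\cdots\otimes\ket{\phi_n}\in\SP$, we measure each qubit $j$ of a copy of $\rho$ in the basis containing $\ket{\phi_j}$, and accept if the outcome is $\ket{\phi_j}$ for every $j$. The test accepts with probability $F(\phi)$.

\section{Algorithm and Analysis}

Each round of the algorithm makes one guess (Lines~\ref{line:measure}--\ref{line:guess}) and scores it (Line~\ref{line:score}). All measurements are made on fresh copies of $\rho$.

\medskip
\begin{algorithm}[H]
\caption{Guess and Check}\label{alg:main}
\DontPrintSemicolon
\KwInput{Copies of $\rho$, $0<\eps<1$, $0<\tau\le1$}
\KwPromise{$F(\varphi)\ge\tau$ for some $\ket{\varphi}\in\SP$}
\KwOutput{A state in $\SP$ that, with probability at least $9/10$, is within $\eps$ of optimal}
$k\coloneqq\lceil\log_2(4n)\rceil$,\quad $N\coloneqq\lceil 9/\tau^{3k}\rceil$,\quad $m\coloneqq\lceil 2\log(40N)/\eps^2\rceil$\;
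\For{each of $N$ rounds}{
For each $P\in\{X,Y,Z\}$, measure all qubits of $k$ copies of $\rho$ in the eigenbasis of $P$\label{line:measure}\;
For each qubit $j$, let $U_j\subseteq\calK$ be the set of outcomes seen $k$ times at qubit $j$\;
Guess a uniformly random state in $U\coloneqq U_1\otimes\cdots\otimes U_n$ (or $\ket{0^n}$, if $U$ is empty)\label{line:guess}\;
Test the guess $m$ times, and let its \emph{score} be the fraction of tests that accept\label{line:score}\;
}
\Return{a guess with the highest score}\;
\end{algorithm}

\subsection{Correctness}

The key lemma says that every state of large fidelity has a fair chance of being guessed.

\begin{lemma}\label{lem:guess}
In each round, every $\ket{\phi}\in\SP$ is guessed with probability at least $F(\phi)^{3k}/e$.
\end{lemma}

\begin{proof}
Line~\ref{line:measure} measures $\rho^{\otimes 3k}$ in a fixed orthonormal basis, and the outcome $\omega$ determines the set $U=U(\omega)$. Let $p$ be the distribution of $\omega$. Let $q$ be the distribution that $\omega$ would have if we measured $\ket{\phi}^{\otimes 3k}$ instead, and let $\Omega$ be the support of $q$.

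Under $q$, the sets $U_1,\ldots,U_n$ are independent, because $\ket{\phi}=\ket{\phi_1}\otimes\cdots\otimes\ket{\phi_n}$ is a product state. The set $U_j$ always contains $\ket{\phi_j}$, never contains the state orthogonal to $\ket{\phi_j}$, and contains each of the other four states with probability $2^{-k}\le 1/(4n)$. Therefore $\ket{\phi}\in U(\omega)$ for every $\omega\in\Omega$, and
\begin{equation}\label{eq:ties}
\sum_{\omega\in\Omega}q(\omega)\abs{U(\omega)}=(1+4\cdot2^{-k})^n\le e.
\end{equation}
We conclude that
\begin{align*}
F(\phi)^{3k}
&\le\Bigl(\sum_{\omega\in\Omega}\sqrt{q(\omega)p(\omega)}\Bigr)^2
&&\text{(Lemma~\ref{lem:overlap})}\\
&\le\Bigl(\sum_{\omega\in\Omega}q(\omega)\abs{U(\omega)}\Bigr)
\Bigl(\sum_{\omega\in\Omega}\frac{p(\omega)}{\abs{U(\omega)}}\Bigr)
&&\text{(Cauchy--Schwarz)}\\
&\le e\cdot\Pr\bigl[\text{the guess is }\ket{\phi}\bigr].
\end{align*}
The last line uses~\eqref{eq:ties} and the fact that, after any outcome $\omega\in\Omega$, the algorithm guesses $\ket{\phi}$ with probability $1/\abs{U(\omega)}$.
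\end{proof}

It remains to check that the scores pick out a good guess.

\begin{theorem}\label{thm:correct}
With probability at least $9/10$, the output $\ket{\phi}$ of Algorithm~\ref{alg:main} satisfies $F(\phi)\ge\max_{\ket{\varphi}\in\SP}F(\varphi)-\eps$.
\end{theorem}

\begin{proof}
Fix a maximizer $\ket{\varphi}$, so that $F(\varphi)\ge\tau$. By Lemma~\ref{lem:guess}, the probability that none of the $N$ independent rounds guesses $\ket{\varphi}$ is at most $(1-\tau^{3k}/e)^N\le e^{-9/e}<1/20$. By Hoeffding's inequality and a union bound, the probability that some score differs from the fidelity of its guess by more than $\eps/2$ is at most $2Ne^{-m\eps^2/2}\le1/20$. If neither event occurs, then the highest score is at least $F(\varphi)-\eps/2$, and a guess with that score has fidelity at least $F(\varphi)-\eps$.
\end{proof}

\subsection{Time Complexity}

Line~\ref{line:guess} is carried out by choosing independently from each $U_j$, so a round takes time $O(n(k+m))$. Since $2^k\le 8n$, we have
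\[
\tau^{-3k}=(2^k)^{3\log_2(1/\tau)}\le(8n)^{3\log_2(1/\tau)},
\]
and $k+m=O(\log(2n)\log(2/\tau)/\eps^2)$. The $N$ rounds therefore take time\footnote{The last equality assumes $n\ge2$. For $n=1$, simply score all six states, in time $O(1/\eps^2)$.}
\[
O\!\left((8n)^{3\log_2(1/\tau)}\cdot\frac{n\log(2n)\log(2/\tau)}{\eps^2}\right)
=\frac{n^{O(\log(2/\tau))}}{\eps^2}.
\]
Together with Theorem~\ref{thm:correct}, this proves Theorem~\ref{thm:main}.

\section{Discussion and Open Problems}

Lemma~\ref{lem:guess} holds for all $\ket{\phi}\in\SP$, and the probabilities of the guesses sum to $1$. Hence at most $e(8n)^{3\log_2(1/\tau)}$ stabilizer product states have fidelity $\tau$ or more with $\rho$. The kind of counting bound that the prefix search of~\cite{BBK} needs in advance is thus a byproduct here.

The constant $3$ in this exponent cannot be lowered below $1$, because $4^d\binom{n}{d}$ states of $\SP$ have fidelity $2^{-d}$ with $\ket{0^n}$. What is the best constant achievable by guessing from single-qubit measurements? The same example shows that a runtime polynomial in both $n$ and $1/\tau$, which~\cite{GIKL} asks for, is out of reach for any method that lists every state of fidelity at least $\tau$.

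Finally, our measurements are adaptive only in that the tests depend on the guesses. Can Theorem~\ref{thm:main} be proved with Pauli measurements that are all chosen in advance?

\begin{thebibliography}{9}

\bibitem{GIKL}
S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang.
Agnostic tomography of stabilizer product states.
\emph{Quantum} 10, 2027 (2026). arXiv:2404.03813.

\bibitem{CGYZ}
S.~Chen, W.~Gong, Q.~Ye, and Z.~Zhang.
Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation.
arXiv:2408.06967 (2024).

\bibitem{BBK}
A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang.
Learning the closest product state.
In \emph{Proceedings of STOC 2025}, 1212--1221. arXiv:2411.04283.

\bibitem{FB}
M.~A. Fischler and R.~C. Bolles.
Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography.
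\emph{Communications of the ACM} 24, 381--395 (1981).

\bibitem{ADKL}
A.~Arulandu, I.~Diakonikolas, D.~Kane, and J.~Li.
Agnostic product mixed state tomography via robust statistics.
arXiv:2510.08472 (2025).

\bibitem{BHN}
Z.~Bao, J.~Helsen, and T.~Nguyen.
Fully tolerant product state testing and closest product state learning.
arXiv:2610.01979 (2026).

\bibitem{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 13--30 (1963).

\bibitem{FC}
C.~A. Fuchs and C.~M. Caves.
Mathematical techniques for quantum communication theory.
\emph{Open Systems \& Information Dynamics} 3, 345--356 (1995).

\end{thebibliography}

\end{document}
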